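\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thrm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exm}{Example}

\newcommand{\rd}{\mathrm d}
\newcommand{\rE}{\mathrm E}
\newcommand{\rP}{\mathrm P}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cond}{\stackrel{d}{\rightarrow}}

\title{Gaussian Limits of Arbitrary Rank for Matrix Normed Sums and L\'evy Processes at Long and Short Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider sums of iid random vectors in $\R^d$ that are not confined to a hyperplane. We prove that they can be shifted and normed by matrices so as to converge to a Gaussian distribution of rank $k$ exactly when $k$ eigenvalues of $A_t^{-1}A_{2t}$ tend to one, where $A_t$ is a second moment matrix truncated at its own ellipsoid. Earlier criteria require scalar norming or a nondegenerate limit. We also describe all norming matrices that work. The limit comes from a fixed projection if no subsequence admits a Gaussian limit of rank $k+1$, but not in general. For $k=d$ we find the order of the distance to the nearest Gaussian over convex sets, up to an additive term $n^{-1/2}$. Under a corresponding nondegeneracy assumption, the results hold for L\'evy processes as time tends to infinity or to zero. At zero the additive term is absent, and the rate also holds in total variation.
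\end{abstract}

\section{Introduction}

Let $S_n$ be the sum of $n$ independent random vectors with distribution $\mu$ on $\R^d$, where $\mu$ is not concentrated on a hyperplane. We ask when there are non-random matrices $T_n$ and vectors $\xi_n$ with $T_nS_n-\xi_n\cond N(0,B)$, for a given $B\ne0$. On the line the answer is that $\int_{|x|\le t}x^2\mu(\rd x)$ must vary slowly \cite{Feller}. In higher dimensions two cases are understood. The first is that of scalar $T_n$. Here Grabchak \cite{Grabchak} showed, for $B$ of any rank, that the condition is a form of slow variation of the matrix $\int_{|x|\le t}xx^T\mu(\rd x)$, suitably centered. The second is that of general $T_n$ and $B$ of rank $d$, which was solved by Hahn and Klass \cite{HK80}. Other descriptions of this case are given in \cite{Maller}, \cite{Meerschaert} and, recently, \cite{WZ}, and triangular arrays are treated in \cite{HK81}.

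We give one criterion that covers all matrices $T_n$ and all ranks. The remaining case, matrix norming with a degenerate limit, cannot be reduced to the Hahn--Klass theorem by projecting, because the Gaussian directions may move with $n$. Indeed, a limit of rank $d-1$ is possible even when no nonzero linear functional has a finite moment of any positive order (Example \ref{ex: moving}). The array theorem of \cite{HK81} can test a proposed sequence of directions, whereas our criterion is computed from $\mu$ alone and produces the directions. We also show that the directions can be kept fixed unless some subsequence admits a Gaussian limit of higher rank. The matrix used in \cite{Grabchak} has to be replaced, since it does not determine whether a matrix normed limit exists (Example \ref{ex: ball}).

The same questions arise for a L\'evy process as time tends to infinity or to zero. They are answered in \cite{DM} for $d=1$, in \cite{Grabchak} for scalar norming, and by Maller and Mason \cite{MM} for matrix norming at zero with a nondegenerate limit, including convergence along subsequences. We treat every rank at both ends of the time axis.

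When the limit is nondegenerate, our matrix also governs the speed of convergence. For sums on the line, matching upper and lower bounds go back to Rozovskii and Hall; see \cite{Hall} and \cite{HB}. In $\R^d$, estimates over convex sets without moment assumptions are given in \cite{Rozovskii}, and \cite{GKM} studies when the error for a L\'evy process is integrable against $\rd t/t$ at infinity. We obtain matching bounds at each time, throughout the matrix normed domain of attraction. They carry an additive term $t^{-1/2}$ at long times and none at short times.

Section 2 defines the truncated matrix. Section 3 contains the results and the two examples, and Section 4 contains the proofs of the theorems.

\section{Preliminaries}

Vectors are columns, $|\cdot|$ is the Euclidean norm, and $I_k$ is the $k\times k$ identity matrix. For symmetric matrices, $A\le A'$ means that $A'-A$ is nonnegative-definite. The rank of $N(0,B)$ is the rank of $B$. For $c\in\{0,\infty\}$, $RV_0^c$ denotes the functions that are slowly varying at $c$. A positive monotone $f$ belongs to it as soon as $f(2t)/f(t)\to1$ as $t\to c$. We write $f\asymp g$ if $K^{-1}g\le f\le Kg$ near $c$ for some constant $K$, and we set $1/0=\infty$.

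The infinitely divisible distribution $ID(C,M,b)$, with Gaussian part $C$, L\'evy measure $M$ and shift $b$, has characteristic function
$$
\exp\left\{-\frac12z^TCz+i\langle b,z\rangle+\int\Big(e^{i\langle z,x\rangle}-1-\frac{i\langle z,x\rangle}{1+|x|^2}\Big)M(\rd x)\right\}.
$$
We call the pair $(C,M)$ \emph{full at $\infty$} if $M(x:\langle z,x\rangle\ne0)>0$ for every $z\ne0$ with $Cz=0$. We call it \emph{full at $0$} if this mass is infinite for every such $z$.

To a probability measure $\mu$ we associate the pair
\begin{equation}\label{eq: assoc}
C=0,\qquad M(D)=\tfrac12\,\rP(X_1-X_2\in D\setminus\{0\}),
\end{equation}
where $X_1,X_2$ are independent with distribution $\mu$. This pair is full at $\infty$ exactly when $\mu$ is \emph{full}, that is, not concentrated on an affine hyperplane.

For questions of weak convergence, fullness costs no generality. For sums one works in the affine hull of the support. For a L\'evy process, the vectors $z$ that violate the condition form, together with $0$, a subspace $Z$. The mass of $M$ outside $Z^\perp$ is zero if $c=\infty$ and finite if $c=0$. Deleting these jumps changes the process at time $t$ with probability $0$ or $O(t)$, respectively. What remains is a linear drift plus a process that is full at $c$ in $Z^\perp$.

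\begin{defn}
Let $(C,M)$ be full at $c$. Its \emph{self-truncated second moment matrix} is the positive definite solution $A_t$ of
\begin{equation}\label{eq: def}
A_t=C+\int\frac{xx^T}{1+x^T(tA_t)^{-1}x}\,M(\rd x).
\end{equation}
Let $\rho_1(t)\le\dots\le\rho_d(t)$ be the logarithms of the eigenvalues of $A_t^{-1}A_{2t}$. We say that $A_\bullet$ \emph{varies slowly at $c$ in $k$ directions} if $\rho_k(t)\to0$ as $t\to c$.
\end{defn}

By Lemma \ref{lem: exist} below, $A_t$ exists and is unique for $t$ near $c$, and it is nondecreasing in $t$. In particular $\rho_1\ge0$. The denominator in \eqref{eq: def} is a soft truncation at the ellipsoid $x^TA_t^{-1}x=t$, and the $\rho_i$ do not change under invertible linear maps of the data. Equations of this type define the M-estimators of scatter in robust statistics \cite{Maronna,KT}, and our existence proof adapts arguments from that theory.

\section{Main Results}

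We begin with sums. Throughout, $m\ge1$ is arbitrary and $B$ is a symmetric nonnegative-definite $m\times m$ matrix. Norming matrices are non-random and of size $m\times d$.

\begin{thrm}\label{thm: sums}
Let $X_1,X_2,\dots$ be iid with a full distribution $\mu$ on $\R^d$, let $S_n=\sum_{i=1}^nX_i$, and define $A_t$ by \eqref{eq: assoc} and \eqref{eq: def}. Consider the statement
\begin{equation}\label{eq: clt}
T_nS_n-\xi_n\cond N(0,B)\quad\mbox{for some non-random }\xi_n\in\R^m.
\end{equation}
\begin{enumerate}
\item Given matrices $T_n$ satisfy \eqref{eq: clt} as $n\to\infty$ if and only if $nT_nA_{\lambda n}T_n^T\to B$ for every $\lambda>0$.
\item Let $B$ have rank $k\in\{1,\dots,d\}$. Such matrices exist if and only if $A_\bullet$ varies slowly at $\infty$ in $k$ directions.
\item For the same $B$, there are matrices satisfying \eqref{eq: clt} along some subsequence if and only if $\liminf_{t\to\infty}\rho_k(t)=0$.
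\end{enumerate}
\end{thrm}

The result for L\'evy processes has the same form. A Gaussian part is allowed.

\begin{thrm}\label{thm: levy}
Let $c\in\{0,\infty\}$ and let $\{S_t:t\ge0\}$ be a L\'evy process with $S_1\sim ID(C,M,b)$, where $(C,M)$ is full at $c$. Consider the statement
\begin{equation}\label{eq: levy}
T_tS_t-\xi_t\cond N(0,B)\quad\mbox{for some non-random }\xi_t\in\R^m.
\end{equation}
\begin{enumerate}
\item Given matrices $T_t$ satisfy \eqref{eq: levy} as $t\to c$ if and only if $tT_tA_{\lambda t}T_t^T\to B$ for every $\lambda>0$.
\item Let $B$ have rank $k\in\{1,\dots,d\}$. Such matrices exist if and only if $A_\bullet$ varies slowly at $c$ in $k$ directions.
\item For the same $B$, there are matrices satisfying \eqref{eq: levy} along some sequence $t_n\to c$ if and only if $\liminf_{t\to c}\rho_k(t)=0$.
\end{enumerate}
\end{thrm}

From here on we treat both settings together, with the understanding that for sums $c=\infty$ and the time index of $S_t$ is an integer.

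The norming in part 2 is explicit. If $\rho_k\to0$, a diagonal argument gives $s=s(t)$ with
\begin{equation}\label{eq: s}
s/t\to\infty\quad\mbox{and}\quad(s/t)\rho_k(s)\to0.
\end{equation}
Let the columns of the $d\times k$ matrix $Z_t$ be eigenvectors for the $k$ smallest eigenvalues of $A_s^{-1}A_{2s}$, chosen so that $tZ_t^TA_sZ_t=I_k$. If $B=JJ^T$ with $J$ of size $m\times k$, then $T_t=JZ_t^T$ works.

The two previously known cases now read as follows.

\begin{cor}\label{cor}
Assume the setting of Theorem \ref{thm: sums} or \ref{thm: levy}, with $m=d$.
\begin{enumerate}
\item A limit $N(0,B)$ with $B\ne0$ can be obtained with scalar $T_t$ if and only if $\tr A_\bullet\in RV_0^c$ and $A_t/\tr A_t\to B/\tr B$.
\item The limit $N(0,I_d)$ can be obtained if and only if $\det A_\bullet\in RV_0^c$. In this case one can take $T_t=(tA_t)^{-1/2}$.
\end{enumerate}
\end{cor}

The first part is the criterion of \cite{Grabchak}, with $A_t$ in place of the matrix truncated at balls. The second expresses the conditions of \cite{HK80} and \cite{MM} through a single scalar function.

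Our next result says that the Gaussian directions can be frozen when no subsequence admits a higher rank. Call $z\ne0$ a \emph{Gaussian direction} if $a_t\langle z,S_t\rangle-\xi_t\cond N(0,1)$ as $t\to c$ for some real $a_t,\xi_t$.

\begin{thrm}\label{thm: fixed}
In the setting of Theorem \ref{thm: sums} or \ref{thm: levy}, suppose that $\rho_k(t)\to0$ as $t\to c$. If $k<d$, suppose also that $\liminf_{t\to c}\rho_{k+1}(t)>0$. Then there are a fixed $k\times d$ matrix $\Pi$ of rank $k$ and vectors $\xi_t$ such that
$$
(t\,\Pi A_t\Pi^T)^{-1/2}\,\Pi S_t-\xi_t\cond N(0,I_k)\quad\mbox{as }t\to c.
$$
If $c=\infty$, the nonzero vectors in the range of $\Pi^T$ are exactly the Gaussian directions.
\end{thrm}

For no $k<d$ can the assumption on $\rho_{k+1}$ be dropped.

\begin{exm}\label{ex: moving}
Let $d\ge2$ and let $e_j$ be the coordinate vectors, with $j$ read modulo $d$. For $j\ge1$ put $p_j=2^{-j^2}$ and $b_j=2^{j^3}$. Let $\mu$ give mass $p_j/2$ to each of $\pm b_je_j$, and the remaining mass to $0$. Then $\rE|\langle z,X_1\rangle|^p=\infty$ for all $z\ne0$ and $p>0$, so there is no Gaussian direction.

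Given a large $n$, choose $j$ with $j(j-1)\le\log_2n<j(j+1)$. Let $T_n$ have the $d-1$ rows $(np_ib_i^2)^{-1/2}e_i^T$, $j-d<i<j$. Since $n\sum_{i>j}p_i\le2^{-j}$, the atoms with index above $j$ may be moved to $0$. As $T_ne_j=0$, the summands of $T_nS_n$ are then symmetric and bounded by $(np_{j-1})^{-1/2}\le2^{-(j-1)/2}$. The covariance matrix of their sum is diagonal, with entries
$$
\sum_{l\le i,\ l\equiv i\ (\mathrm{mod}\ d)}\frac{p_lb_l^2}{p_ib_i^2}\to1.
$$
By Lindeberg's theorem, $T_nS_n\cond N(0,I_{d-1})$ along the whole sequence.
\end{exm}

The second example gives two distributions with the same function $\int_{|x|\le\bullet}xx^T\mu(\rd x)$, only one of which is attracted to $N(0,I_2)$.

\begin{exm}\label{ex: ball}
Let $b_j=\exp(9^j)$. Let $\mu$ on $\R^2$ have density $|x_1|^{-3}$ on the part $|x_1|>2$ of the first axis. For $1\le i\le j$ let it split the mass $2^j/(jb_j^2)$ equally among the four points $(\pm2^ib_j,\pm b_j)$, and put the remaining mass at $0$. Then $\int_{|x|\le t}xx^T\mu(\rd x)$ is diagonal, with entries $U_1(t)$ and $U_2(t)$.

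For $b_j\le t<b_{j+1}$ we have $U_1(t)=2\log(t/2)+O(8^j)\sim2\log t$. The $j$th group of atoms raises $U_2$, from a value at least $2^{j-1}$ when $j\ge2$, in $j$ steps of size $2^j/j$. At most two steps fall in any interval $(t,2t]$. So $U_1$ and $U_2$ both vary slowly. However, the truncated second moment of the second coordinate is $\sum_{j:\,b_j\le t}2^j$, which does not vary slowly. By Theorem \ref{thm: fixed} with $k=d$, $\mu$ is not attracted to $N(0,I_2)$ under any matrix norming.

Now form $\mu'$ by moving each $x\ne0$ to each of $\pm|x|e_i$ with probability $x_i^2/(2|x|^2)$, $i=1,2$. The matrix truncated at balls is unchanged. The coordinates of $\mu'$ are symmetric with truncated second moments $U_1$ and $U_2$, so both are attracted to the normal law. Since $\mu'$ lives on the axes, $1-\hat\mu'$ is the sum of the corresponding functions for the two coordinates. Hence diagonal norming gives the limit $N(0,I_2)$.
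\end{exm}

Finally we turn to rates. Let
$$
\Delta_t=\inf_G\sup_D|\rP(S_t\in D)-G(D)|,
$$
where $G$ runs over nondegenerate Gaussian distributions and $D$ over convex Borel sets. Let $\Lambda_t$ be the image under $x\mapsto(tA_t)^{-1/2}x$ of $tM$ for a L\'evy process, and of $t\mu$ for sums. Put
$$
\ell(t)=\log\frac{\det A_{2t}}{\det A_t},\qquad
\kappa(t)=\sup_{|\theta|=1}\Big|\int_{|y|\le1}\langle\theta,y\rangle^3\Lambda_t(\rd y)\Big|.
$$

\begin{thrm}\label{thm: rate}
In the setting of Theorem \ref{thm: sums} or \ref{thm: levy}, suppose that $\det A_\bullet\in RV_0^c$.
\begin{enumerate}
\item If $c=\infty$ then $\Delta_t+t^{-1/2}\asymp\ell(t)+\kappa(t)+t^{-1/2}$.
\item If $c=0$ then $\Delta_t\asymp\ell(t)+\kappa(t)$, and this remains true when $D$ runs over all Borel sets.
\end{enumerate}
The implied constants may depend on the distribution of $S_1$.
\end{thrm}

For symmetric distributions $\kappa=0$, and the bounds involve only the determinant. Under the assumptions of Theorem \ref{thm: fixed}, the result applies to $\Pi S_t$ with its own self-truncated matrix.

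\section{Proofs}

\begin{lemma}\label{lem: exist}
Let $(C,M)$ be full at $c$. There is $t_0\ge0$, equal to $0$ if $c=0$, such that \eqref{eq: def} has a unique positive definite solution for every $t>t_0$. Moreover $A_s\le A_t$ for $t_0<s\le t$.
\end{lemma}

\begin{proof}
Write \eqref{eq: def} as $A=F_t(A)$. On positive definite matrices $F_t(A)$ is finite and continuous, and it is nondecreasing in both $A$ and $t$.

For $t,\eta>0$ consider the set of unit vectors $\theta$ such that
\begin{equation}\label{eq: cover}
\theta^TC\theta>\eta\quad\mbox{or}\quad tM(x:|\langle\theta,x\rangle|>\eta,\ |x|<1/\eta)>d+1.
\end{equation}
By Fatou's lemma it is open in the sphere, and it grows as $t$ increases or $\eta$ decreases. By fullness these sets cover the sphere, and if $c=0$ they do so for each fixed $t$. Compactness gives a $t_0$ of the stated kind such that, for each $t>t_0$ and some $\eta>0$, \eqref{eq: cover} holds for all $\theta$. For positive definite $H$ let
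$$
\Phi(H)=-\log\det H+t\tr(CH)+t\int_{|x|<1/\eta}\log(1+x^THx)M(\rd x).
$$
Let $h_-$ and $h_+$ be the smallest and largest eigenvalues of $H$. Applying \eqref{eq: cover} to an eigenvector for $h_+$ gives
$$
\Phi(H)\ge\log(h_+/h_-)-d\log h_++\min\{t\eta h_+,\ (d+1)\log(1+\eta^2h_+)\}.
$$
So $\Phi$ has compact sublevel sets and attains its minimum at some $H$. Its gradient vanishes there, which means that
$$
H^{-1}=tC+t\int_{|x|<1/\eta}\frac{xx^T}{1+x^THx}M(\rd x).
$$
Hence $A=(tH)^{-1}$ satisfies $A\le F_t(A)$. By dominated convergence $F_t(rI_d)\le rI_d$ for all large $r$. The iterates of $F_t$ started at $A$ are therefore nondecreasing and bounded, and their limit $A_t$ is a solution.

Next we show that every positive definite $A$ with $A\le F_t(A)$ satisfies $A\le A_t$. Let $\lambda$ be the least number with $A\le\lambda A_t$, and suppose that $\lambda>1$. With $q=x^T(tA_t)^{-1}x$, the matrix
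$$
\lambda A_t-F_t(\lambda A_t)=(\lambda-1)C+\int xx^T\Big(\frac\lambda{1+q}-\frac\lambda{\lambda+q}\Big)M(\rd x)
$$
is positive definite by fullness. Since $A\le F_t(A)\le F_t(\lambda A_t)$, this contradicts the choice of $\lambda$. Uniqueness follows. So does monotonicity, because $A_s=F_s(A_s)\le F_t(A_s)$ for $s\le t$.
\end{proof}

We will use the notation
$$
\|z\|_t^2=z^TA_tz,\qquad q_t(x)=x^T(tA_t)^{-1}x,
$$
$$
Q(z)=z^TCz+\int(\langle z,x\rangle^2\wedge1)M(\rd x).
$$
The Cauchy--Schwarz inequality, monotonicity of $A_\bullet$, and the trace of \eqref{eq: def} multiplied by $A_t^{-1}$ give, in turn,
\begin{equation}\label{eq: basic}
\langle z,x\rangle^2\le t\|z\|_t^2\,q_t(x),\qquad q_t\ge2q_{2t},\qquad t\int\frac{q_t}{1+q_t}\,\rd M\le d.
\end{equation}
By the Courant--Fischer theorem,
\begin{equation}\label{eq: minmax}
e^{\rho_k(t)}=\min_{\dim V=k}\ \max_{0\ne z\in V}\frac{\|z\|_{2t}^2}{\|z\|_t^2}.
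\end{equation}

The following estimate controls the jumps in one direction without any assumption on the other directions.

\begin{lemma}\label{lem: key}
Let $s>t_0$, $z\in\R^d$, $\epsilon>0$ and $\Gamma=\|z\|_{2s}^2-\|z\|_s^2$. Then
\begin{align*}
M(x:|\langle z,x\rangle|>\epsilon)&\le d/s+12\epsilon^{-4}s\|z\|_{2s}^2\Gamma,\\
\big|Q(z)-\|z\|_{2s}^2\big|&\le d/s+3\Gamma+12s\|z\|_{2s}^2\Gamma.
\end{align*}
\end{lemma}

\begin{proof}
Put $w=\langle z,x\rangle$ and $q=q_{2s}$. By \eqref{eq: def} and \eqref{eq: basic},
$$
\Gamma=\int w^2\Big(\frac1{1+q}-\frac1{1+q_s}\Big)\rd M\ge\int\frac{w^2q}{(1+q)(1+2q)}\,\rd M.
$$
Consequently
\begin{equation}\label{eq: three}
\int_{q\le1}\frac{w^2q}{1+q}\,\rd M+\int_{q>1}\frac{w^2}{1+q}\,\rd M\le3\Gamma.
\end{equation}
From \eqref{eq: basic} and \eqref{eq: three} we obtain $M(q>1)\le d/s$ and
$$
\int_{q\le1}w^4\,\rd M\le2s\|z\|_{2s}^2\int_{q\le1}w^2q\,\rd M\le12s\|z\|_{2s}^2\Gamma.
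$$
Markov's inequality now gives the first claim. For the second, let $U=z^TCz+\int_{q\le1}w^2\rd M$. Then $|U-\|z\|_{2s}^2|\le3\Gamma$ by \eqref{eq: three}, while $|Q(z)-U|\le\int_{q\le1}w^4\rd M+M(q>1)$.
\end{proof}

\begin{lemma}\label{lem: seq}
In the setting of Theorem \ref{thm: levy}, part 1 of that theorem holds along any given sequence of times tending to $c$. One can take $\xi_t$ to be the shift in the triplet of $T_tS_t$.
\end{lemma}

\begin{proof}
All limits in $t$ are along the given sequence. By Theorem 8.7 in \cite{Sato}, distributions $ID(C_n,M_n,b_n)$ converge weakly to $N(0,B)$ if and only if $b_n\to0$, $M_n(|y|>\epsilon)\to0$ for all $\epsilon>0$, and $C_n+\int_{|y|\le1}yy^TM_n(\rd y)\to B$. For $u\in\R^m$ the functions $\langle u,y\rangle^21_{|y|\le1}$ and $\langle u,y\rangle^2\wedge1$ are bounded and agree near $0$. Thus \eqref{eq: levy} holds, and then holds with the stated $\xi_t$, if and only if for every $u$ the vectors $z=T_t^Tu$ satisfy
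\begin{equation}\label{eq: crit}
tM(x:|\langle z,x\rangle|>\epsilon)\to0\mbox{ for all }\epsilon>0,\qquad tQ(z)\to\sigma^2,
\end{equation}
where $\sigma^2=u^TBu$. It remains to show that \eqref{eq: crit} holds if and only if $t\|z\|_{\lambda t}^2\to\sigma^2$ for all $\lambda>0$.

Assume the latter and apply Lemma \ref{lem: key} with $s=\lambda t$. We have $t\Gamma\to0$ and $s\|z\|_{2s}^2\to\lambda\sigma^2$. So the upper limits of $tM(|\langle z,x\rangle|>\epsilon)$ and of $|tQ(z)-\sigma^2|$ are at most $d/\lambda$. Letting $\lambda\to\infty$ gives \eqref{eq: crit}.

Conversely, assume \eqref{eq: crit}. Put $s=\lambda t$, $v=t\|z\|_s^2$ and $w=\langle z,x\rangle$, and let $0<\epsilon\le1$. Where $|w|\le\epsilon$, the functions $w^2\wedge1$ and $w^2/(1+q_s)$ differ by at most $\epsilon^2q_s/(1+q_s)$. Elsewhere they are bounded by $1$ and $\lambda v$, by \eqref{eq: basic}. Using \eqref{eq: basic} once more,
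$$
|v-tQ(z)|\le\epsilon^2d/\lambda+(1+\lambda v)\,tM(|w|>\epsilon).
$$
This shows first that $v$ stays bounded and then, since $\epsilon$ is arbitrary, that $v\to\sigma^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: levy}]
Part 1 follows from Lemma \ref{lem: seq}.

Suppose that \eqref{eq: levy} holds with $B$ of rank $k$, either as $t\to c$ or along a sequence. Choose $u_1,\dots,u_k$ whose Gram matrix with respect to $B$ is $I_k$. By Lemma \ref{lem: seq}, the Gram matrices of the vectors $T_t^Tu_i$ with respect to $tA_t$ and $tA_{4t}$ both tend to $I_k$. So their span $U_t$ eventually has dimension $k$, and
\begin{equation}\label{eq: four}
\max_{0\ne z\in U_t}\|z\|_{4t}/\|z\|_t\to1.
\end{equation}
By \eqref{eq: minmax}, $\rho_k(t)\to0$ along the same times. This proves necessity in parts 2 and 3.

For sufficiency in part 2, take $s$ as in \eqref{eq: s} and $Z_t$ as described after it. For $u\in\R^k$ and $z=Z_tu$ we have $t\|z\|_s^2=|u|^2$ and $t\Gamma\le(e^{\rho_k(s)}-1)|u|^2$. Hence $t\Gamma\to0$, $t\|z\|_{2s}^2\to|u|^2$, and
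$$
ts\|z\|_{2s}^2\Gamma\le(s/t)\,e^{\rho_k(s)}(e^{\rho_k(s)}-1)|u|^4\to0.
$$
Since also $t/s\to0$, Lemma \ref{lem: key} gives \eqref{eq: crit} with $\sigma^2=|u|^2$. So $Z_t^TS_t$, suitably shifted, converges to $N(0,I_k)$, and it remains to multiply by $J$.

For part 3, let $s_n\to c$ with $\rho_k(s_n)\to0$. Choose $t_n\to c$ so that $s_n/t_n$ tends to infinity slowly enough for \eqref{eq: s} to hold, and repeat the last argument. When $c=\infty$ the $t_n$ can be taken to be integers.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: sums}]
Random vectors $Y_n$ converge to $N(0,B)$ after suitable shifts if and only if
$$
|\rE e^{i\langle u,Y_n\rangle}|^2\to e^{-u^TBu}\quad\mbox{for all }u.
$$
Necessity is clear. For sufficiency, center each coordinate at a median. The symmetrizations converge, so the centered sequence is tight. By Cram\'er's theorem every limit point is Gaussian with covariance $B$. Its mean is zero because $0$ is a median of each coordinate.

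Let $\tilde S_t$ be the L\'evy process with triplet $(0,M,0)$, where $M$ is given by \eqref{eq: assoc}. Its characteristic function is $\exp\{-t(1-|\hat\mu(z)|^2)/2\}$. Put $a_n=|\hat\mu(T_n^Tu)|^2\in[0,1]$. Then $a_n^n\to e^{-u^TBu}$ if and only if $n(1-a_n)\to u^TBu$. Therefore, along any subsequence, \eqref{eq: clt} is equivalent to the same statement for $\tilde S_n$.

All claims now follow from Lemma \ref{lem: seq} and the preceding proof. For necessity in part 2, note that \eqref{eq: four} along the integers implies $\rho_k(t)\to0$ along the reals, since $A_n\le A_t\le A_{2t}\le A_{4n}$ for $n=\lfloor t\rfloor$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
If $ta_t^2A_{\lambda t}\to B$ for all $\lambda$, taking traces and ratios gives the conditions in part 1. For sums, monotonicity extends them from integer to real $t$. Conversely, under these conditions take $a_t^2=\tr B/(t\tr A_t)$.

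For part 2, $\ell=\rho_1+\dots+\rho_d$ tends to $0$ if and only if $\rho_d$ does. In that case monotonicity gives $A_t^{-1/2}A_{\lambda t}A_t^{-1/2}\to I_d$ for every $\lambda>0$.
\end{proof}

The next proof uses a contraction of angles, an idea familiar from the multiplicative ergodic theorem; compare \cite{Rag}.

\begin{proof}[Proof of Theorem \ref{thm: fixed}]
Write $|z|_j=\|z\|_{2^j}$, and let $\dist_j$ be the corresponding distance. Limits in the integer $j$ are taken as $2^j\to c$. For the first claim it suffices to find a subspace $V$ of dimension $k$ with
\begin{equation}\label{eq: goal}
\max_{0\ne z\in V}|z|_{j+1}/|z|_j\to1.
\end{equation}
Indeed, monotonicity then gives $\|z\|_{\lambda t}/\|z\|_t\to1$ uniformly on $V\setminus\{0\}$. Part 1 of Theorem \ref{thm: sums} or \ref{thm: levy} then applies with any $\Pi$ whose rows form a basis of $V$. If $k=d$ we take $V=\R^d$, and both claims follow. So let $k<d$.

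Let $V_j$ be spanned by the eigenvectors for the $k$ smallest eigenvalues of $A_{2^j}^{-1}A_{2^{j+1}}$, and let $V_j'$ be spanned by the others. These two spaces are orthogonal for both $|\cdot|_j$ and $|\cdot|_{j+1}$. By assumption there are $\gamma>1$ and $\epsilon_j\to0$ such that, for $2^j$ near $c$, $v\in V_j$ and $v'\in V_j'$,
$$
|v|_j\le|v|_{j+1}\le(1+\epsilon_j)|v|_j,\qquad|v'|_{j+1}\ge\gamma|v'|_j.
$$
Decomposing $z=v+v'$, at level $j$ and at level $j+1$, we get
\begin{align*}
|z|_{j+1}^2-|z|_j^2&\ge(1-\gamma^{-2})\dist_{j+1}(z,V_j)^2,\\
|z|_{j+2}^2-|z|_{j+1}^2&\ge(\gamma^2-1)\dist_{j+1}(z,V_{j+1})^2.
\end{align*}
Since $\rho_k\to0$, there is a Gaussian limit of rank $k$, and hence there are spaces $U_t$ as in \eqref{eq: four}. In the norm $|\cdot|_{j+1}$, the unit vectors of $U_{2^j}$ are therefore uniformly within $o(1)$ of both $V_j$ and $V_{j+1}$. For two subspaces of equal dimension in a Euclidean space, the largest distance from a unit vector of one to the other equals the norm of the difference of the orthogonal projections. Thus the $|\cdot|_{j+1}$-orthogonal projections onto $V_j$ and $V_{j+1}$ differ, in the corresponding operator norm, by some $\eta_j\to0$.

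For $z\ne0$ put
$$
\alpha_j(z)=\frac{\dist_j(z,V_j)}{|z|_j},\qquad\beta_j(z)=\frac{\dist_{j+1}(z,V_j)}{|z|_{j+1}}.
$$
The last paragraph and the bound $|z|_j\ge|v|_j\ge|v|_{j+1}/(1+\epsilon_j)$ give
\begin{equation}\label{eq: angles}
\beta_j\le\alpha_{j+1}+\eta_j,\qquad\frac{|z|_{j+1}}{|z|_j}\le\frac{1+\epsilon_j}{(1-\beta_j^2)^{1/2}}.
\end{equation}
Since $|v'|_j\le|v'|_{j+1}/\gamma$, it follows that
$$
\alpha_j\le\frac{(1+\epsilon_j)\beta_j}{\gamma(1-\beta_j^2)^{1/2}}.
$$
Fix $\vartheta\in(1/\gamma,1)$ and $a\in(0,1/2)$ with $\gamma\vartheta(1-4a^2)^{1/2}>1$. For all $j$ in a half-line $\mathcal J$ of integers, corresponding to $2^j$ near $c$, we have $\eta_j\le a$ and
$$
\alpha_{j+1}(z)\le a\quad\Longrightarrow\quad\alpha_j(z)\le\vartheta(\alpha_{j+1}(z)+\eta_j)\le a.
$$
As $\alpha_n$ vanishes on $V_n$, downward induction shows that for $j<n$ in $\mathcal J$ and $0\ne z\in V_n$,
\begin{equation}\label{eq: geom}
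\alpha_j(z)\le\sum_{i\in\mathcal J,\ i\ge j}\vartheta^{i-j+1}\eta_i.
\end{equation}
The right side does not depend on $n$, and it tends to $0$ as $2^j\to c$. If $c=0$, fix $n\in\mathcal J$ and take $V=V_n$. If $c=\infty$, let $V$ be a limit point of the $V_n$ in the compact space of $k$-dimensional subspaces. Then \eqref{eq: geom} holds on $V\setminus\{0\}$, by continuity of each $\alpha_j$. In both cases $\alpha_j\to0$ uniformly on $V\setminus\{0\}$, and \eqref{eq: angles} gives \eqref{eq: goal}.

Now let $c=\infty$. By part 1 of Theorem \ref{thm: sums} or \ref{thm: levy} with $m=1$, a vector $z\ne0$ is a Gaussian direction if and only if $\|z\|_\bullet$ varies slowly. This holds on $V\setminus\{0\}$. Suppose that it also holds for some $z\notin V$. Append the row $z^T$ to $\Pi$ to get $\tilde\Pi$, and let $D_j=\det(\tilde\Pi A_{2^j}\tilde\Pi^T)>0$. Hadamard's inequality gives $D_j\le e^{o(j)}$. On the other hand, $D_{j+1}/D_j$ is a product of $k+1$ eigenvalues that are all at least $1$, and by \eqref{eq: minmax} the largest is at least $e^{\rho_{k+1}(2^j)}$. So $D_j$ grows exponentially, a contradiction.
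\end{proof}

For the rest of the paper we work under the assumptions of Theorem \ref{thm: rate}, with $t$ near $c$. The letter $K$ denotes constants that do not depend on $t$. Put $\delta_t=t^{-1/2}$ if $c=\infty$ and $\delta_t=0$ if $c=0$. Let
$$
R_t=(tA_t)^{-1/2},\qquad\tau(t)=\int(|y|^4\wedge1)\Lambda_t(\rd y),
$$
$$
\Psi(z)=\frac12z^TCz+\int(1-\cos\langle z,x\rangle)M(\rd x).
$$

\begin{lemma}\label{lem: rate}
We have $\tau+\delta_t\asymp\ell+\delta_t$ and $\int(|y|^2\wedge1)\Lambda_t(\rd y)\le K$, and both $\tau$ and $\kappa$ tend to $0$. Moreover, there is $a>0$ such that
\begin{equation}\label{eq: decay}
t\Psi(R_tu)\ge|u|/9\quad\mbox{for }1\le|u|\le a/\delta_t.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq: def},
$$
\sum_{i=1}^d(e^{\rho_i(t)}-1)=\tr\big(A_t^{-1}(A_{2t}-A_t)\big)=t\int\frac{q_t(q_t-q_{2t})}{(1+q_t)(1+q_{2t})}\,\rd M.
$$
Near $c$ we have $A_t\le A_{2t}\le2A_t$, so $q_t/4\le q_{2t}\le q_t/2$. Hence
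\begin{equation}\label{eq: ell}
\ell(t)\asymp t\int(q_t^2\wedge1)\,\rd M.
\end{equation}
As $q_t(x)=|R_tx|^2$, the first two claims for a L\'evy process follow from \eqref{eq: ell} and \eqref{eq: basic}.

For sums, let $f(y)=|y|^p\wedge1$ with $p\in\{2,4\}$, so that $f(y\pm y')\le8f(y)+8f(y')$. Fix $r$ with $\rP(|X_2|\le r)\ge1/2$. The operator norm of $R_n$ is $O(n^{-1/2})$, because $A_\bullet$ is nondecreasing. Therefore
\begin{align*}
\rE f(R_n(X_1-X_2))&\le16\,\rE f(R_nX_1),\\
\rE f(R_nX_1)&\le16\,\rE f(R_n(X_1-X_2))+Kn^{-p/2},
\end{align*}
where the second line comes from restricting to $|X_2|\le r$. This transfers the two claims from $M$ to $\mu$. In both settings it follows that $\tau\to0$, and $\kappa\le K\tau^{1/2}\to0$ by Cauchy--Schwarz.

To prove \eqref{eq: decay}, use \eqref{eq: ell} to choose $t_1$ such that $A_{2s}\le\sqrt2A_s$ and $sM(q_s>1)\le1/2$ for all $s$ between $t_1$ and $c$. Take $a=t_1^{-1/2}$, $s=t/|u|^2$, $z=R_tu$ and $w=\langle z,x\rangle$. The interval $[s,t]$ lies between $t_1$ and $c$, so iteration gives $A_t\le\sqrt2|u|A_s$.

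Also $s\|z\|_s^2\le s\|z\|_t^2=1$. By \eqref{eq: basic}, on $\{q_s\le1\}$ we have $|w|\le1$, and so $1-\cos w\ge w^2/3$. Again by \eqref{eq: basic},
$$
\int_{q_s>1}\frac{w^2}{1+q_s}\,\rd M\le s\|z\|_s^2M(q_s>1)\le\frac12\|z\|_s^2.
$$
Together with \eqref{eq: def}, these bounds yield
$$
t\Psi(z)\ge\frac t3\Big(z^TCz+\int_{q_s\le1}w^2\,\rd M\Big)\ge\frac t6\|z\|_s^2\ge\frac{|u|}{6\sqrt2}\ge\frac{|u|}9.
$$
\end{proof}

The upper bound in Theorem \ref{thm: rate} comes from Lindeberg's replacement method. The lower bound follows the one-dimensional strategy of isolating the leading terms with fixed test functions \cite{Hall,HB}.

\begin{proof}[Proof of Theorem \ref{thm: rate}]
By Lemma \ref{lem: rate} we may replace $\ell$ by $\tau$.

\emph{Truncation.} Obtain $W$ from $R_tS_t$ by deleting the jumps, or summands, of norm greater than $1$ and then subtracting the mean $m_t$. Then $S^*=R_tS_t-m_t$ equals $W$ outside an event of probability at most $\tau$. Write $W$ as a sum of $N$ independent copies of a centered vector $Y$ with distribution $\nu$, and put
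$$
\beta=N\rE|Y|^4+N\sup_{|\theta|=1}|\rE\langle\theta,Y\rangle^3|.
$$
For sums we take $N=t$. Then $|Y|\le2$, and by Lemma \ref{lem: rate} a truncated summand has second moment $O(1/t)$ and hence mean $O(\delta_t)$. Expanding the centered moments gives
\begin{equation}\label{eq: mom}
N\rE|Y|^r\le K\quad(2\le r\le d+3),\qquad\beta\le K(\tau+\kappa+\delta_t).
\end{equation}
For a L\'evy process $N$ is arbitrary, and the cumulants of $Y$ are those of $W$ divided by $N$. Thus $N\rE|Y|^2\le K$ and $N|\rE\langle\theta,Y\rangle^3|\le\kappa$. For even $r\ge4$, $N\rE|Y|^r\to\int_{|y|\le1}|y|^r\Lambda_t(\rd y)\le\tau$ as $N\to\infty$. So \eqref{eq: mom} holds for all large $N$, with an extra term $o(1)$ in the bound on $\beta$. We remove that term at the end by letting $N\to\infty$ with $t$ fixed.

By Corollary \ref{cor}, a shift of $W$ converges to $N(0,I_d)$. Since $W$ is centered and $\rE|W|^4\le K$, the shift tends to $0$. Hence $S^*\cond N(0,I_d)$ and $\Cov W\to I_d$.

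Let $\gamma=N(0,\Cov Y)$ and $L=a/\delta_t$. We have $|\hat\nu(u)|^N\le\exp\{-t\Psi(R_tu)+2\tau\}$. For a L\'evy process this is read off the characteristic function. For sums it follows from $|\hat\nu(u)|\le|\hat\mu(R_tu)|+2\tau/t$ and $|\hat\mu|\le(1+|\hat\mu|^2)/2=1-\Psi$. By \eqref{eq: decay},
\begin{equation}\label{eq: cf}
\max\{|\hat\nu(u)|,|\hat\gamma(u)|\}^N\le Ke^{-|u|/9}\quad\mbox{for }|u|\le L.
\end{equation}

\emph{Upper bound.} Fix a probability measure whose characteristic function is smooth and vanishes outside the unit ball. Let $\chi$ be its image under $x\mapsto x/L$, so that $\chi$ is the point mass at $0$ when $c=0$. For $0\le j<N$ let
$$
p_j=\nu^{*j}*\gamma^{*(N-1-j)}*\chi.
$$
We may assume that $N\ge2d+4$ and $L\ge1$. By \eqref{eq: mom} and centering, every partial derivative of $\hat\nu$ or $\hat\gamma$ of order between $1$ and $d+1$ is bounded by $K(1+|u|)/N$.

Expand a derivative of $\hat p_j$ of order at most $d+1$ by the product rule. There are at most $KN^i$ terms in which exactly $i$ of the factors $\hat\nu,\hat\gamma$ are differentiated, and in every term at least $N/2$ of these factors are not. By \eqref{eq: cf}, the derivative is bounded by $K(1+|u|)^{d+1}e^{-|u|/18}$. By Fourier inversion, $p_j$ has a smooth density whose derivatives of order at most $4$ are bounded by $K(1+|x|)^{-d-1}$. In particular, their $L^1$ norms are at most $K$.

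Now expand this density at $x-y$ to third order in $y$, with integral remainder, and integrate against $(\nu-\gamma)(\rd y)$. The terms of order at most two cancel. The third moments of $\gamma$ vanish, and by polarization those of $\nu$ are $O(\beta/N)$. The fourth absolute moments of both measures are $O(\beta/N)$. So $p_j*(\nu-\gamma)$ has total variation norm at most $K\beta/N$. With $H=\nu^{*N}-\gamma^{*N}$, summing over $j$ gives
\begin{equation}\label{eq: tv}
\|H*\chi\|_{TV}\le K\beta.
\end{equation}
When $c=0$ this proves the upper bound for all Borel sets, since $\rP(S^*\ne W)\le\tau$ and the distances are affine invariant.

When $c=\infty$ we remove $\chi$ by the usual smoothing argument. Let $h^*=\sup|H(D)|$ over convex Borel $D$, and choose $r=K/L$ with $\chi(|x|<r)\ge3/4$. The points within distance $2r$ of the boundary of a convex set have $\gamma^{*N}$-measure at most $Kr$, by \cite{Ball} and because $\Cov W\to I_d$. Given a convex $D$, define the convex set
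$$
D'=\begin{cases}\{x:\dist(x,D)<r\}&\mbox{if }H(D)\ge0,\\ \{x:\dist(x,\R^d\setminus D)>r\}&\mbox{if }H(D)<0.\end{cases}
$$
For $|x|<r$, the set $D'-x$ contains $D$ in the first case and is contained in $D$ in the second. It differs from $D$ only within $2r$ of the boundary. Hence
$$
|H*\chi(D')|\ge\tfrac34|H(D)|-Kr-\tfrac14h^*.
$$
Taking the supremum over $D$ and using \eqref{eq: tv}, we get $h^*\le K(\beta+\delta_t)$. Thus in all cases $\Delta_t\le K(\tau+\kappa+\delta_t)$, and in particular $\Delta_t\to0$.

\emph{Lower bound.} Let $G$ be a nondegenerate Gaussian distribution, and let $\Delta$ be its distance over convex sets from the distribution of $S^*$. Since $\Delta_t\to0$, it suffices to prove that $\tau+\kappa\le K(\Delta+\delta_t)$ whenever $\Delta$ is below a small fixed threshold.

Fix a unit vector $\theta$. All estimates below are uniform in $\theta$. Write $w=\langle\theta,y\rangle$, $\sigma^2=\rE\langle\theta,W\rangle^2$ and $\kappa_\theta=\int_{|y|\le1}w^3\Lambda_t(\rd y)$. For $|v|\le2$ let
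\begin{align}
r(v)&=\int\Big(e^{ivw}-1-\big(ivw-\tfrac12v^2w^2\big)1_{|y|\le1}\Big)\Lambda_t(\rd y)\nonumber\\
&=-i\kappa_\theta v^3/6+O(\tau).\label{eq: r}
\end{align}
The characteristic function of $\langle\theta,S^*\rangle$ satisfies
$$
\phi(v)=\exp\{-\sigma^2v^2/2+r(v)+O(\delta_t)\},\qquad|v|\le2.
$$
For a L\'evy process this holds with no error term. For sums, put $\mu_i=t^{-1}\int_{|y|\le1}w^i\Lambda_t(\rd y)$, so that $\mu_1=O(\delta_t)$ and $\sigma^2=t(\mu_2-\mu_1^2)$. One summand has characteristic function $1+\zeta$, where
$$
\zeta=iv\mu_1-v^2\mu_2/2+r(v)/t=iv\mu_1+O(1/t).
$$
The formula then follows from $t\log(1+\zeta)=t\zeta+tv^2\mu_1^2/2+O(\delta_t)$ and $\langle\theta,m_t\rangle=t\mu_1$.

Let $\psi$ be the characteristic function of the projection of $G$ on $\theta$. The distribution functions belonging to $\phi$ and $\psi$ differ by at most $\Delta$, and $S^*\cond N(0,I_d)$. So the mean and variance of this projection are as close to $0$ and $1$ as we wish, provided that the threshold is small and $t$ is near $c$. Thus $\phi/\psi=e^h$ on $[-2,2]$, with
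$$
h(v)=i\alpha v+\alpha'v^2+r(v)+O(\delta_t)
$$
for real $\alpha,\alpha'$, and the quantity $\omega=\tau+\kappa+\sup_\theta(|\alpha|+|\alpha'|)$ is as small as we wish.

Let $g$ be a fixed smooth function supported in $(-2,2)$, and let $f(x)=\int e^{ivx}g(v)\psi(v)^{-1}\rd v$. The function $g/\psi$ and its first two derivatives are bounded by $K$, so $\int|f'(x)|\,\rd x\le K$. Now $\int(e^h-1)g\,\rd v$ is the difference between the integrals of $f$ under the two projected distributions. Integration by parts bounds it by $K\Delta$. Since $|h|\le K(\omega+\delta_t)$, we conclude that
\begin{equation}\label{eq: test}
\Big|\int\big(i\alpha v+\alpha'v^2+r(v)\big)g(v)\,\rd v\Big|\le K\mathcal E,\qquad\mathcal E=\Delta+\delta_t+\omega^2.
\end{equation}

Let $g_0$ be a smooth even probability density supported in $(-1,1)$. First take $g=2g_0-g_0*g_0$. Then $\int g\,\rd v=1$ and $\int vg\,\rd v=\int v^2g\,\rd v=0$, so \eqref{eq: test} reads
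$$
\int(1-\hat g_0(w))^2\Lambda_t(\rd y)\le K\mathcal E.
$$
We have $1-\hat g_0(w)\ge K^{-1}(w^2\wedge1)$. Letting $\theta$ run over the coordinate vectors and summing, we find that $\tau\le K\mathcal E$.

By \eqref{eq: r}, the bound \eqref{eq: test} therefore remains true with $r(v)$ replaced by $-i\kappa_\theta v^3/6$. Taking $g=g_0'''$, $g_0''$ and $g_0'$ in turn bounds $|\kappa_\theta|$, $|\alpha'|$ and $|\alpha|$ by $K\mathcal E$. Altogether $\omega\le K(\Delta+\delta_t+\omega^2)$. As $\omega$ is small, this gives $\tau+\kappa\le\omega\le2K(\Delta+\delta_t)$, which completes the proof.
\end{proof}

\end{document}
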